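\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{Random Matching Beyond Minimums: Matroids and Quorums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which constraints on objects permit a random assignment mechanism that is SD efficient, envy free, and weakly strategyproof, when agents have unit demand and arbitrary strict preferences. Suppose each object has one seat, and the constraint is any list of the sets of objects that may be assigned. We show that such a mechanism exists if and only if the listed sets are the bases of a matroid. Sufficiency is known. Necessity holds market by market and against all mechanisms. For an object with several seats, we show that its set of permitted enrollments allows such a mechanism, whatever the rest of a market with minimums and capacities may be, if and only if that set is an interval. Finally, one club that must either close or enroll at least $m\geq2$ agents can rule out every individually rational mechanism with the three properties, even when the other objects have only capacities.
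\end{abstract}

\section{Introduction}

Classical Athens assigned its jurors to courts by lot, in panels of prescribed size. Lotteries still come with rules about which outcomes count. A seminar is cancelled if too few students enroll. A firm can staff one project or another, but not half of each. A budget pays for some combinations of positions and not for others.

The benchmark for such lotteries is the probabilistic serial (PS) mechanism of \citet{BM01}. It is efficient and envy free in the sense of stochastic dominance (SD), and no agent can obtain a dominating lottery by lying. We call any mechanism with these three properties a \emph{BM mechanism}. \citet{ST26} (henceforth ST26) construct one for unit demand when every object has a minimum and a capacity; see also \citet{Bojko20}. \citet{FSZ18} (henceforth FSZ18) construct one under a matroid constraint. PS has been extended to arbitrary constraints by \citet{Balbuzanov22}, but ST26 point out that this extension is not weakly strategyproof.

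The failure of one mechanism does not tell the designer whether to look for another. This paper asks where the three properties themselves become incompatible.

Formally, each of $n$ agents receives one object, and a constraint $F$ lists the permitted vectors of enrollments. It restricts how many agents receive each object, but not who they are. We have three results.

The main result concerns objects with one seat each, so that $F$ is an arbitrary family of $n$-element sets. \emph{A BM mechanism exists if and only if $F$ is the family of bases of a matroid} (Theorem~\ref{thm:matroid}). The statement is about the given market: we do not add agents, add objects, or tighten the constraint. Hence, with single seats, no other mechanism achieves the three properties in even one market beyond those where PS is already known to do so.

The second result concerns objects with several seats. ST26 require each enrollment to lie in an interval. We show that if the permitted enrollments of just one object have a gap, of any size and in any position, then some market whose other objects have ordinary minimums and capacities has no BM mechanism (Theorem~\ref{thm:gap}). In this sense their model is maximal among models that constrain objects one at a time.

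The third result concerns the most familiar gap, a \emph{quorum}. The motivating examples of ST26 include school clubs, and in their model a club with a minimum must run. If a club may instead be cancelled, and no agent can be given an object that he likes less than staying out, then the three properties can be incompatible even when all other objects have only capacities (Theorem~\ref{thm:club}). Projects that may close are studied by \citet{MT13} for deterministic mechanisms, and \citet{Bojko20} raises them as a possible extension for random ones.

The three properties are known to conflict in several other settings: with indifferences \citep{KS06}, multi-unit demand \citep{Kojima09}, quotas on groups of student types \citep{ASS20}, and non-integer quotas \citep{Bojko20}. With constraints on each agent's bundle, efficiency and envy freeness alone can conflict \citep{KSY23}. These results change the environment and exhibit particular bad markets. Theorem~\ref{thm:matroid} keeps strict preferences, unit demand, integer supplies and interchangeable agents, and it covers every non-matroid. Our proofs of Theorems~\ref{thm:gap} and~\ref{thm:club} borrow an idea from the examples of Kojima, of Ashlagi et al., and of Bojko: an agent can postpone claiming an uncontested supply that is smaller than his demand. The new step is to show that an integer gap forces such a supply on the mechanism.

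Other extensions of PS to constraints include \citet{BCKM13} and \citet{AB22}. In deterministic matching, \citet{IK24} show that matroids are needed for serial dictatorship to produce all efficient matchings. That is a necessity result for a particular mechanism, whereas ours apply to all mechanisms.

\section{Model}

There is a set $N$ of $n$ agents and a finite set $O$ of objects. A \textbf{deterministic allocation} is a matrix $M\in\{0,1\}^{N\times O}$ with one 1 in each row. Its column sums form its \textbf{enrollment vector}. A \textbf{constraint} is a nonempty set
\[
F\subseteq\Big\{z\in\mathbb{Z}_{+}^{O}:\sum_{j}z_{j}=n\Big\}.
\]
An allocation is \textbf{allowable} if its enrollment vector is in $F$. Let $\Delta D$ be the convex hull of the allowable allocations; its elements are the \textbf{implementable random allocations}. For $\mu\in\Delta D$ and $S\subseteq O$, write $\mu_{i}(S)=\sum_{j\in S}\mu_{ij}$ and $\mu(S)=\sum_{i}\mu_{i}(S)$. The unit demand model of ST26 is the case in which $F$ is defined by integer bounds $m_{j}\leq z_{j}\leq c_{j}$.

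The constraint is \textbf{single-seat} if $F\subseteq\{0,1\}^{O}$. We then regard $F$ as a family of $n$-element sets. We abbreviate $B\cup\{v\}$ to $B+v$ and $B\setminus\{u\}$ to $B-u$.

Each agent $i$ has a strict ranking $\succ_{i}$ of $O$. An \textbf{upper set} of $i$ consists of some object and all objects that he prefers to it. Write $\mu_{i}\geq_{i}\nu_{i}$ if $\mu_{i}(W)\geq\nu_{i}(W)$ for every upper set $W$ of $i$. A \textbf{mechanism} $\varphi$ maps every profile of strict rankings to $\Delta D$.

\begin{defn}
A mechanism $\varphi$ is a \textbf{BM mechanism} if at every profile $\succ$, with $\mu=\varphi(\succ)$, it satisfies the following.
\begin{itemize}
\item \textbf{SD efficiency}: if $\nu\in\Delta D$ and $\nu_{i}\geq_{i}\mu_{i}$ for all $i$, then $\nu=\mu$.
\item \textbf{Envy freeness}: $\mu_{i}\geq_{i}\mu_{i'}$ for all $i,i'$.
\item \textbf{Weak strategyproofness}: for all $i$ and $\succ_i'$, if $\varphi_{i}(\succ_{i}',\succ_{-i})\geq_{i}\mu_{i}$, then $\varphi_{i}(\succ_{i}',\succ_{-i})=\mu_{i}$.
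\end{itemize}
\end{defn}

We impose no anonymity, neutrality, or invariance requirement.

\section{Constraints that admit an eating mechanism}

We begin with the known positive result. Let $\chi_{j}$ be the $j$th unit vector.

\begin{defn}
A constraint $F$ is \textbf{M-convex} if, whenever $y,z\in F$ and $y_{v}>z_{v}$, there is an object $u$ with $y_{u}<z_{u}$ and $z+\chi_{v}-\chi_{u}\in F$.
\end{defn}

A single-seat constraint is M-convex exactly when it is the family of bases of a matroid. Constraints given by minimums and capacities are M-convex. For any M-convex $F$, the function $r(S)=\max_{z\in F}\sum_{j\in S}z_{j}$ is submodular, and $F$ consists of all nonnegative integer vectors with sum $n$ that satisfy $\sum_{j\in S}z_{j}\leq r(S)$ for every $S$ \citep[Chapter 4]{Murota03}.

The PS mechanism for such a constraint runs over the time interval $[0,1]$. A set $S$ is \emph{tight} once $r(S)$ units of it have been eaten, and an object \emph{closes} once it belongs to a tight set. Each agent eats his favorite open object at unit speed.

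\begin{prop}\label{prop:ps}
If $F$ is M-convex, then PS is a BM mechanism.
\end{prop}
\begin{proof}
Appendix~\ref{app:ps}.
\end{proof}

This is essentially the result of FSZ18, and for minimums and capacities it is that of ST26 and \citet{Bojko20}. We claim no novelty for it and give a short proof for completeness.

\section{Matroids are necessary}

\begin{thm}\label{thm:matroid}
A single-seat constraint admits a BM mechanism if and only if it is the family of bases of a matroid.
\end{thm}
\begin{proof}
Sufficiency is Proposition~\ref{prop:ps}. Necessity is in Appendix~\ref{app:matroid}.
\end{proof}

The smallest case shows how the three properties interact.

\begin{example}\label{ex:two}
Two agents will staff one of two projects. The first has roles $u$ and $w$, and the second has roles $v$ and $x$. Thus $F=\{\{u,w\},\{v,x\}\}$. Consider three profiles:
\[
\begin{array}{c|cc}
 & \text{agent 1} & \text{agent 2}\\ \hline
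\text{I} & u\succ v\succ w\succ x & v\succ w\succ u\succ x\\
\text{II} & u\succ x\succ v\succ w & v\succ w\succ u\succ x\\
\text{III} & u\succ x\succ v\succ w & v\succ u\succ w\succ x
\end{array}
\]
At each of them, the only Pareto efficient allocations are $(u,w)$ and $(x,v)$. At I, any chance of $(x,v)$ makes agent 1 envious, so the outcome is $(u,w)$. At II, agent 1 could secure his favorite by reporting as in I, so the outcome is again $(u,w)$. At III, agent 2 is envious unless $(x,v)$ has probability at least $1/2$. Therefore agent 2 gains at II by reporting as in III.
\end{example}

In a general market, the mechanism has many other sets available, and we cannot remove them. The proof has to exclude them through preferences alone. Call two sets in $F$ \emph{adjacent} if they differ by exchanging one object. Lemma~\ref{lem:local} extends the example to prove the exchange property for sets that differ in two objects. Lemma~\ref{lem:connected} shows that adjacency makes $F$ a connected graph. Its proof constructs a profile at which envy freeness forces a chain of agents to displace one another, until all of them would gain from moving to a different component. The two lemmas together imply that $F$ is a matroid base family.

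\begin{rem}\label{rem:multi}
The single-seat assumption cannot be dropped. If all agents must receive the same object, so that $F=\{n\chi_{j}:j\in O\}$, then random dictatorship is a BM mechanism. This $F$ is not M-convex when $n,|O|\geq2$.
\end{rem}

\subsection{Outside options and departments}

Budgets and scheduling conflicts usually allow agents to remain unassigned. Let $\mathcal{I}$ be a nonempty family of sets of single-seat objects, closed under taking subsets, with each set of size at most $n$. Add a null object with unlimited seats, which agents may rank anywhere. An allocation is allowable if the set of non-null objects that it uses is in $\mathcal{I}$.

\begin{prop}\label{prop:null}
This market admits a BM mechanism if and only if $\mathcal{I}$ is the family of independent sets of a matroid.
\end{prop}
\begin{proof}
Appendix~\ref{app:cor}.
\end{proof}

Other rules restrict totals, such as the number of workers in each department. Let $G$ be a constraint for $n$ agents on a set of departments. A \textbf{refinement} of $G$ divides each department into objects, gives each object a minimum and a capacity, and requires the vector of department totals to lie in $G$.

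\begin{prop}\label{prop:dept}
Every nonempty refinement of $G$ admits a BM mechanism if and only if $G$ is M-convex.
\end{prop}
\begin{proof}
Appendix~\ref{app:cor}.
\end{proof}

\section{Quorums}

The preceding arguments use the freedom to rank different seats differently. The seats in a club are identical, and Remark~\ref{rem:multi} shows that this matters. We therefore treat rules on a single object separately.

\begin{thm}\label{thm:gap}
Let $Z\subseteq\mathbb{Z}_{+}$ be nonempty. Consider the feasible markets, with any numbers of agents and objects, in which one object must have its enrollment in $Z$ and every other object has a minimum and a capacity. All of these markets admit a BM mechanism if and only if $Z$ is an interval of integers.

Specifically, if $p<q$ are consecutive elements of $Z$ with $q-p\geq2$, then some such market with six objects and $2q-p+1$ agents has no BM mechanism.
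\end{thm}
\begin{proof}
Appendix~\ref{app:gap}.
\end{proof}

When there is a null object, a mechanism is \textbf{individually rational} if it never gives an agent an object that he ranks below the null object.

\begin{thm}\label{thm:club}
Let $2\leq m\leq c$. There is a market with $2m+1$ agents, a null object, three objects with only capacities, and one club with permitted enrollments $\{0\}\cup\{m,\ldots,c\}$, in which no BM mechanism is individually rational.
\end{thm}
\begin{proof}
Appendix~\ref{app:gap}.
\end{proof}

The two theorems share a construction. In Theorem~\ref{thm:club}, one agent likes the club best. The other agents who would join it each win a better object half of the time, so the club can run with probability at most one half. When it runs, the first agent vacates his second choice. This leaves half a seat for the rest of the market, and a fractional seat can be manipulated. In Theorem~\ref{thm:gap}, the mechanism could try to escape by drafting unwilling agents. We show that efficiency and envy freeness prevent this.

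\section{Conclusion}

With single-seat objects, the combination of SD efficiency, envy freeness, and weak strategyproofness characterizes matroids. With several seats per object, intervals are the only enrollment rules that can always be added to a market with minimums and capacities. A designer who faces a non-matroid list of single-seat options must therefore give up one of the three properties, and so may a designer who allows voluntary clubs to be cancelled.

We leave two questions open. We have not classified individual markets with several seats per object, where Remark~\ref{rem:multi} shows that the answer goes beyond M-convexity. We also have not settled the case of quorums when there are no mandatory minimums and individual rationality is not required.

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:ps}}\label{app:ps}

\begin{proof}[\textbf{Implementability and envy freeness}]
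By submodularity, a union of tight sets is tight. Since $r(O)=n$, some object is open at every time before 1, so the process is well defined. Let $\mu$ be its outcome and $t_{j}\in[0,1]$ the closing time of $j$. The set $K_{t}=\{j:t_{j}\leq t\}$ is tight from time $t$ onward.

The nonnegative matrices $\nu$ with $\nu_{i}(O)\leq1$ for all $i$ and $\nu(S)\leq r(S)$ for all $S$ form the intersection of two integral polymatroids. Such an intersection has integer vertices \citep{Edmonds70}. The matrix $\mu$ lies on the face $\nu(O)=n$, whose vertices are allowable allocations. Thus $\mu\in\Delta D$.

If $W$ is an upper set of $i$, then $\mu_{i}(W)=\max_{j\in W}t_{j}$. Nobody can eat from $W$ for longer, so $\mu$ is envy free.
\end{proof}

\begin{proof}[\textbf{SD efficiency}]
Let $q_{ij}=\max\{t_{l}:l\succeq_{i}j\}$. This is nondecreasing as we move down $i$'s ranking. Also $q_{ij}\geq t_{j}$, with equality if $\mu_{ij}>0$. If $\nu\in\Delta D$ and $\nu_{i}\geq_{i}\mu_{i}$ for all $i$, then
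\[
\sum_{i,j}t_{j}\nu_{ij}\leq\sum_{i,j}q_{ij}\nu_{ij}\leq\sum_{i,j}q_{ij}\mu_{ij}
=\int_{0}^{1}\big(n-r(K_{t})\big)\,dt\leq\int_{0}^{1}\big(n-\nu(K_{t})\big)\,dt=\sum_{i,j}t_{j}\nu_{ij}.
\]
The second inequality holds agent by agent, so it is an equality for each agent. Together with $\nu_i\geq_i\mu_i$, this implies that $\nu_{i}$ and $\mu_{i}$ give equal mass to each level set of $j\mapsto q_{ij}$. Within a level set, $\mu_{i}$ puts all of its mass on the best object. Hence $\mu_{i}\geq_{i}\nu_{i}$, and $\nu=\mu$.
\end{proof}

\begin{proof}[\textbf{Weak strategyproofness}]
As in \citet{BM01} and ST26, we examine the earliest closing time that a lie delays. Let agent 1 misreport, and use primes for the resulting run. If he eats identically in both runs, there is nothing to prove. Otherwise, let $s$ be the first time at which he eats differently, and let $a$ be the object that he eats at $s$ when truthful. All objects that he prefers to $a$ have closed by $s$, so his shares of them are the same in both runs. It suffices to show that $\mu_{1a}'<\mu_{1a}$.

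Suppose $\mu_{1a}'\geq\mu_{1a}$. Agents leave an object only when it closes. Thus agent 1 starts $a$ at $s$ when truthful and strictly later when lying, which forces $t_{a}'>t_{a}$. Let $\theta=\min\{t_{j}:t_{j}<t_{j}'\}$, so that $s<\theta\leq t_{a}<1$. Put $K=K_{\theta}$, $K'=K_{\theta}'$, and $J=K\setminus K'\neq\emptyset$. Every $j\in J$ has $t_{j}=\theta<t_{j}'$. Tightness and submodularity give
\begin{equation}\label{eq:sub}
\mu'(J)\leq r(K\cup K')-r(K')\leq r(K)-r(K\cap K')\leq\mu(J).
\end{equation}

Before time $\theta$, every object that is closed in the truthful run is closed in the other run. So if an agent $i\neq1$ eats $j\in J$ at some time in the truthful run, he eats it at that time in the other run too, and he continues until $t_{j}'>\theta$. In the truthful run agent 1 eats no object of $J$ except possibly $a$, and $\mu_{1a}'\geq\mu_{1a}$. Therefore $\mu'(J)\geq\mu(J)$, strictly if another agent eats from $J$ in the truthful run.

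It follows that (\ref{eq:sub}) holds with equality throughout, and that $\mu(J)=\mu_{1}(J)\leq\theta<1$. The integer $r(K\cup K')-r(K')$ is thus zero. Then $K\cup K'$ is tight at time $\theta$ in the lying run, contradicting $J\neq\emptyset$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:matroid}}\label{app:matroid}

Fix a BM mechanism. At each profile, choose a lottery over allowable allocations that implements its outcome, and call the allocations in the support \emph{realizations}. An agent is \emph{surely in $W$} if he holds an object of $W$ in every realization. We use three immediate consequences of the axioms, which hold under any constraint.

\begin{enumerate}
\item[(E)] If an allowable allocation is weakly better for everyone than a realization, the two coincide. This holds for every lottery implementing the outcome. In particular, agents cannot gain by trading the objects that they hold.
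\item[(F)] Agents who share an upper set have the same probability of it. If any agent is surely in $W$, then so is every agent who has $W$ as an upper set.
\item[(S)] Fix the reports of the others. If some report gives an agent object $j$ surely, then so does every report that ranks $j$ first.
\end{enumerate}

We write rankings as lists of objects and sets. Each entry stands for those of its objects that have not been listed yet, in an arbitrary fixed order.

\begin{lem}\label{lem:local}
Let $F$ be single-seat and admit a BM mechanism. Let $A,B\in F$ with $A\setminus B=\{v,x\}$ and $B\setminus A=\{u,w\}$, these four objects being distinct. Then $B+v-u\in F$ or $B+v-w\in F$.
\end{lem}

\begin{proof}
Suppose neither holds. Define
\[
Y=B+v,\qquad T=Y-w,\qquad C=\{t\in Y:Y-t\in F\}.
\]
Then $v\in C\subseteq T-u$. Name the $n$ agents after the objects of $T$; agent $t$ will always rank object $t$ first. For $t\in C$, let $M^{t}$ give $w$ to agent $t$ and give everyone else his favorite. Let $M^{A}$ give $x$ to agent $u$ and give everyone else his favorite. These allocations use the sets $Y-t$ and $A$, so they are allowable.

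Profile I is
\[
t\succ C\succ w\succ Y\succ O\quad(t\in C),\qquad\qquad t\succ Y\succ O\quad(t\in T\setminus C).
\]
Profile II changes the ranking of agent $u$ to $u\succ x\succ O$. Profile III also changes the ranking of agent $v$, to $v\succ C\succ u\succ w\succ Y\succ O$.

We claim that at each profile, any realization in which agent $u$ holds $u$ is one of the $M^{t}$. First, if an agent $t\in C$ holds $w$ or something worse, then the realization is $M^{t}$ by (E). So agent $v$ is surely in $Y$, and by (F) so is everyone who has $Y$ as an upper set. This includes everyone other than agent $u$. If agent $u$ holds $u$, the realization therefore uses $Y-t$ for some $t\in C$. Then some agent in $C$ holds an object outside $C+u$. This object is $w$ or worse for him, which proves the claim.

At profile I, agent $u$ is also surely in $Y$. In every realization some agent in $C$ is then outside $C$, and so holds $w$ or worse. Thus every realization is some $M^{t}$, and agent $u$ gets $u$ surely.

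At profile II, agent $u$ gets $u$ surely by (S). By the claim, every realization is some $M^{t}$. By (F) applied to $C$, each has probability $1/|C|$.

At profile III, a realization in which agent $u$ does not hold $u$ is $M^{A}$, by (E). All other realizations are among the $M^{t}$. By (F), the $M^{t}$ have a common probability $\pi$, so $M^{A}$ has probability $1-|C|\pi$. Agent $v$ does not envy agent $u$ on the upper set $C+u$, so
\[
1-\pi\geq|C|\pi.
\]
Hence $\pi\leq1/(|C|+1)$. At both II and III, agent $v$ receives only $v$ or $w$, and his probability of $w$ is strictly smaller at III. This contradicts weak strategyproofness at II.
\end{proof}

\begin{lem}\label{lem:connected}
Let $F$ be single-seat and admit a BM mechanism. Then the adjacency graph of $F$ is connected.
\end{lem}

\begin{proof}
Suppose not. Choose $A,B\in F$ in different components so that $|A\setminus B|=k+1$ is as small as possible. Then $k\geq1$. Let $Q=A\cup B$.

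Every member of $F$ contained in $Q$ omits $k+1$ objects of $Q$. Two such sets that omit a common object differ in at most $k$ objects, so they lie in the same component. Let $S$ be the set of objects of $Q$ omitted by some subset of $Q$ in the component of $B$. Then every $H\in F$ with $H\subseteq Q$ is of one of two kinds:
\[
\text{\emph{small}, meaning }Q\setminus H\subseteq S,\qquad\text{or \emph{large}, meaning }S\subseteq H.
\]
The set $B$ is small and $A$ is large, so $A\setminus B\subseteq S\subseteq A$. Write
\[
A\setminus B=\{v,x_{1},\ldots,x_{k}\},\qquad U=B\setminus A=\{u_{1},\ldots,u_{k+1}\},\qquad w=u_{k+1},
\]
\[
X=\{x_{1},\ldots,x_{k}\},\qquad C=S\setminus X,\qquad L=A\setminus S.
\]
The sets $C,X,U,L$ partition $Q$, with $v\in C$ and $n=|C|+k+|L|$. A small set consists of $U\cup L$ and $|C|-1$ objects of $S$.

Divide the agents into \emph{members} $t\in C$, \emph{links} $j=1,\ldots,k$, and \emph{bystanders} $\ell\in L$. We use the following rankings:
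\[
\begin{array}{ll}
\text{member }t\text{, initial:} & t\succ C\succ w\succ Q\succ O\\
\text{member }t\text{, final:} & t\succ C\succ X\succ u_{1}\succ\cdots\succ u_{k+1}\succ L\succ O\\
\text{link }j\text{, initial:} & u_{j}\succ U\cup L\succ C\succ X\succ O\\
\text{link }j\text{, final:} & u_{j}\succ X\succ C\succ u_{1}\succ\cdots\succ u_{k+1}\succ L\succ O\\
\text{bystander }\ell\text{:} & \ell\succ U\cup L\succ X\succ C\succ O.
\end{array}
\]
Giving $w$ to member $v$ and everyone else his favorite uses the set $B$. By (E), member $v$ therefore never holds anything that he ranks below $w$. In particular he is surely in $Q$, and by (F) so is everyone. Thus at every profile built from these rankings, each realization is small or large.

\medskip
\noindent\textit{Step 1. With initial members and final links, every realization is small.}

In this step all members report their initial rankings. Member $v$ is surely in $C+w$, so by (F) all members are.

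We claim that if some link is surely in $U\cup L$, then every realization is small and every link surely gets his favorite. By (F), all bystanders are then surely in $U\cup L$. Only the other $k-1$ links can hold objects of $X$, so no realization is large. In a small realization, the members must hold $w$ and all $|C|-1$ objects used from $S$. The remaining objects are exactly the favorites of the links and bystanders. By (E), each of them holds his own. This proves the claim.

Start with all links reporting their initial rankings. The members are surely in $Q\setminus X$, so by (F) the links are too. If a link held an object of $C$, some member would hold $w$, and the two would gain by swapping. So the links are surely in $U\cup L$, and the claim applies.

Now switch the links to their final rankings one at a time. By (S), the switching link keeps his favorite surely. The claim therefore applies after every switch.

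\medskip
\noindent\textit{Step 2. With all rankings final, the members are not surely in $C$.}

Switch the members to their final rankings one at a time. They always share the upper set $C$, so they have a common probability $\gamma$ of it. By Step 1, $\gamma<1$ at the start. Suppose that some switch raises $\gamma$ to 1. The members then hold exactly the objects of $C$, and by (E) each surely holds his favorite. By (S), the switching member also held his favorite surely before the switch. This contradicts $\gamma<1$.

\medskip
\noindent\textit{Step 3. With all rankings final, the members are in $C$ in every large realization.}

Call the members and links \emph{active}. There are $|S|$ active agents. Member $v$ is surely in $S\cup U$, so by (F) all active agents are.

Consider a large realization. If an active agent held an object of $U$ other than his favorite, then a bystander would hold an object of $S$, and the two would gain by swapping. Thus
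\begin{equation}\label{eq:large}
\text{in a large realization, each member is in }S\text{ and each link }j\text{ is in }S+u_{j}.
\end{equation}
If a member held an object of $X$, then a nonmember would hold an object of $C$, and again the two would gain by swapping. So all members are in $C$.

\medskip
\noindent\textit{Step 4. With all rankings final, no realization is small.}

This will contradict Steps 2 and 3. Suppose that small realizations have total probability $\rho>0$. In each of them the bystanders hold $L$, while the active agents hold $U$ and $|C|-1$ objects of $S$. Let $W_{j}=S\cup\{u_{1},\ldots,u_{j}\}$ for $0\leq j\leq k+1$.

First, link $j$ never holds an object of $W_{j-1}$ in a small realization. Otherwise take the largest $j$ for which this happens, and a realization in which it does. Another active agent holds $u_{j}$. By the choice of $j$, he is a member or a link $i<j$. He prefers every object of $W_{j-1}$ to $u_{j}$, so he and link $j$ would gain by swapping.

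For $0\leq j\leq k$, let $N_{j}$ consist of the members and links $1,\ldots,j$. A small realization uses $|C|+j-1$ objects of $W_{j}$, and we have just shown that they are all held by the $|C|+j$ agents of $N_{j}$. So exactly one agent of $N_{j}$ is outside $W_{j}$. By (\ref{eq:large}), none is outside $W_{j}$ in a large realization. The agents of $N_{j}$ share the upper set $W_{j}$, so each is outside it with probability
\[
\sigma_{j}=\frac{\rho}{|C|+j}.
\]
Set $\sigma_{k+1}=0$. It follows that each agent of $N_{j}$ holds $u_{j+1}$ with probability $\sigma_{j}-\sigma_{j+1}>0$, and only in small realizations. In particular, all members have the same probability of each object of $U$.

In a small realization, call the unique member outside $S$ \emph{displaced}. Conditional on a small realization, let $P$ be the matrix whose row 0 is the distribution of the displaced member's object and whose row $j$ is that of link $j$. Its columns are indexed by $U$. It is bistochastic, and $P_{j,u_{j+1}}>0$ for $0\leq j\leq k$. Subtract a small multiple of the permutation $j\mapsto u_{j+1}$ and apply the Birkhoff--von Neumann theorem. This expresses $P$ as a mixture of permutations in which $j\mapsto u_{j+1}$ has positive weight.

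Now define a new lottery. Draw a realization from the old one. If it is small, reassign $U$ among the displaced member and the links by an independent draw from this mixture. The set of objects used is unchanged, and so are the marginals of the links and bystanders. Conditional on a small realization, each member is displaced with probability $1/|C|$, and he holds $u\in U$ with probability $P_{0u}/|C|$ under both lotteries. So the new lottery implements the same random allocation.

The new lottery has a realization in which every link $j$ holds $u_{j+1}$. This is Pareto dominated by the allocation that gives $x_{j}$ to each link $j$ and gives everyone else his favorite, which uses the set $A$. This contradicts (E).
\end{proof}

The last step is a standard kind of path argument for basis graphs; compare \citet{Maurer73}.

\begin{proof}[\textbf{Proof of necessity in Theorem~\ref{thm:matroid}}]
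Suppose $H,H'\in F$ differ in two objects, and let $e$ be in their symmetric difference. Then they have a common neighbor in $F$ that contains $e$, and another that does not. Indeed, if $H'\setminus H=\{e,e'\}$, apply Lemma~\ref{lem:local} with $v=e$ and then with $v=e'$. The case $e\in H\setminus H'$ is symmetric.

Let $A,B\in F$ and $v\in A\setminus B$. By Lemma~\ref{lem:connected}, there is a shortest path $B=H_{0},\ldots,H_{l}=A$. Say that an object \emph{moves} at step $i$ if it belongs to exactly one of $H_{i-1}$ and $H_{i}$. On any shortest path, $H_{i-1}$ and $H_{i+1}$ differ in two objects, so no object moves at two consecutive steps. If $e$ moves at step $i+1$, the previous paragraph lets us replace $H_{i}$ so that $e$ moves at step $i$ instead. The result is another shortest path, and the other moves of $e$ are unaffected.

If an object moved twice on a shortest path, we could advance its second move until it immediately followed the first, which is impossible. Now advance the move of $v$ to step 1. Then $H_{1}=B+v-u\in F$ for some $u\in B$. Since $u$ does not move again, $u\notin A$. This is the exchange property.
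\end{proof}

\subsection{Proofs of Propositions~\ref{prop:null} and~\ref{prop:dept}}\label{app:cor}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:null}}]
If $\mathcal{I}$ is a matroid, then the enrollment vectors, including the null coordinate, form an M-convex set \citep[Chapter 4]{Murota03}. Proposition~\ref{prop:ps} applies.

Otherwise there are $I,J\in\mathcal{I}$ with $I\setminus J=\{v\}$ and $J\setminus I=\{u,w\}$, $u\neq w$, such that neither $I+u$ nor $I+w$ is in $\mathcal{I}$ \citep[Theorem 39.1]{Schrijver03}. Let $x$ be the null object, and put
\[
Y=J+v,\qquad T=Y-w,\qquad C=\{t\in Y:Y-t\in\mathcal{I}\}.
\]
Then $v\in C\subseteq T-u$. Name $|T|$ agents after $T$ and give them the rankings from Lemma~\ref{lem:local}. Let all other agents rank $x$ first and receive it in $M^{t}$ and $M^{A}$. These allocations are allowable. Moreover, whenever the named agents all hold objects of $Y$, they hold $Y-t$ for some $t\in C$. The proof of Lemma~\ref{lem:local} uses no other property of the constraint, so applying it to the named agents gives the same contradiction.
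\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:dept}}]
Let $G$ be M-convex, and let $y,z$ belong to a refinement, with $y_{v}>z_{v}$. If the department of $v$ contains an object $u$ with $y_{u}<z_{u}$, choose it. Otherwise this department has a larger total under $y$ than under $z$. The exchange property of $G$ then supplies a department with a smaller total under $y$, and we choose $u$ in it with $y_{u}<z_{u}$. In both cases $z+\chi_{v}-\chi_{u}$ has its totals in $G$. It lies coordinatewise between $y$ and $z$, so it meets all bounds. The refinement is M-convex, and Proposition~\ref{prop:ps} applies.

Conversely, let $y,z\in G$ violate the exchange property. Divide each department into $n$ ordered objects with minimum 0 and capacity 1. Let $A$ and $B$ use the first $y_{l}$ and the first $z_{l}$ objects of each department $l$. These sets violate the exchange property, so Theorem~\ref{thm:matroid} applies.
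\end{proof}

\subsection{Proofs of Theorems~\ref{thm:gap} and~\ref{thm:club}}\label{app:gap}

If $Z$ is an interval, Proposition~\ref{prop:ps} gives a BM mechanism. For the negative results we use two markets.

\medskip
\noindent\textit{The gap market.} Let $k=q-p-1\geq1$ and $n=2k+p+3=2q-p+1$. Object $a$ must have its enrollment in $Z$. Objects $b$ and $d$ have minimum 0 and capacities 1 and $k$. Objects $e,f,h$ must enroll exactly $k,1,1$ agents. Then $z_{a}+z_{b}+z_{d}=q$ and $z_{a}\geq p$. So there are only two enrollment vectors:
\[
(z_{a},z_{b},z_{d})=(p,1,k)\quad\text{(\emph{open})},\qquad(z_{a},z_{b},z_{d})=(q,0,0)\quad\text{(\emph{closed})}.
\]

\noindent\textit{The club market.} Let $k=m-1$, $p=0$ and $n=2k+3=2m+1$. Here $a$ is the null object, and the letters $b$ and $d$ both denote the club. Objects $e,f,h$ have capacities $k,1,1$ and no minimums.

\medskip
In both markets there are agents $1,2,3$, together with $k$ \emph{volunteers}, $k$ \emph{rivals}, and $p$ \emph{regulars}. We list rankings down to $a$. Volunteers rank $e\succ d\succ a$, rivals rank $e\succ a$, and regulars rank $a$ first. The other three agents have two rankings each:
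\[
\begin{array}{c|ll}
 & \text{true} & \text{false}\\ \hline
1 & b\succ f\succ a & f\succ b\succ a\\
2 & f\succ h\succ a & h\succ f\succ a\\
3 & h\succ a & h\succ f\succ a
\end{array}
\]
In the gap market, every non-volunteer ranks $d$ last, and agents $1,2,3$ and the regulars rank $e$ second to last. Complete the rankings in any fixed way that treats all volunteers alike. Let $\succ^{0}$ be the true profile, and let $\succ^{i}$ be the profile at which only agent $i$ reports his false ranking.

Suppose that a BM mechanism exists, individually rational in the case of the club market.

\begin{lem}\label{lem:half}
At each of these four profiles, every volunteer and every rival receives $e$ with probability $1/2$, and agent 1 receives $b$ with probability at most $1/2$.
\end{lem}

\begin{proof}
Consider first the club market. By individual rationality, only volunteers and rivals hold $e$. If a seat of $e$ were empty, some rival would hold $a$ and could move to $e$. So these $2k$ agents fill the $k$ seats, and by (F) each has probability $1/2$. Only agent 1 and the $m-1$ volunteers find the club acceptable, so it runs only if every volunteer joins. This has probability at most $1/2$.

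Now consider the gap market. Suppose that an agent who is neither a volunteer nor a rival holds $e$. Then at least $k+1$ volunteers and rivals do not hold $e$, and one of them does not hold $d$ either. These two agents would gain by swapping. So volunteers and rivals fill $e$, and again each has probability $1/2$.

It now suffices to show that only volunteers hold $d$. For then every volunteer holds $d$ in every open realization, so open realizations have probability at most $1/2$.

By (F), the volunteers have identical lotteries. Averaging over permutations of them, we may take the implementing lottery to be symmetric in the volunteers. Also by (F), all non-volunteers have the same probability of $d$. Suppose it is positive, and take a realization $M$ in which agent 1 holds $d$. It is open. Every volunteer holds $e$ or $d$ in $M$, since otherwise he and agent 1 would gain by swapping. Say that $j\leq k-1$ volunteers hold $d$. Then $k-j\geq1$ volunteers and exactly $j$ rivals hold $e$. Form $M'$ by giving $e$ to the $j$ volunteers who hold $d$, and $d$ to these $j$ rivals.

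Every agent--object pair in $M'$ occurs in some open realization. For a volunteer and $e$, this follows from symmetry and $k-j\geq1$. For a rival and $d$, it follows from our supposition. All other pairs occur in $M$. Let $\nu$ be the random allocation conditional on an open realization. For small $\varepsilon>0$, the matrix $(\nu-\varepsilon M')/(1-\varepsilon)$ is nonnegative, has unit row sums, and has the open enrollment vector as its column sums. By integrality of the transportation polytope, it is implementable. Thus $M'$ is a realization of some lottery implementing the outcome.

In $M'$, no volunteer holds $d$, and agent 1 does not hold $b$. So all $k+1$ holders of $b$ and $d$ prefer $a$. Moving them all to $a$ produces a closed allocation that Pareto dominates $M'$. This contradicts (E).
\end{proof}

\begin{proof}[\textbf{Proof of the negative results in Theorems~\ref{thm:gap} and~\ref{thm:club}}]
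Given a bistochastic matrix $P$ with rows $1,2,3$ and columns $f,h,a$, define $\nu(P)$ as follows. Regulars always get $a$.
\begin{itemize}
\item With probability $1/2$, volunteers get $d$, rivals get $e$, and agents $1,2,3$ get $b,f,h$.
\item With probability $1/2$, volunteers get $e$, rivals get $a$, and agents $1,2,3$ share $f,h,a$ according to $P$.
\end{itemize}
This is implementable in both markets. Let $\mu$ be the outcome at one of the four profiles. By Lemma~\ref{lem:half}, every volunteer, rival, and regular weakly prefers $\nu(P)$ to $\mu$. If agents $1,2,3$ do too, then SD efficiency forces $\mu=\nu(P)$. Since $\nu(P)$ gives nobody an object below $a$, we only need to compare upper sets that exclude $a$.

\medskip
\noindent\textit{Profile $\succ^{1}$.} Envy freeness gives $\mu_{1f}=\mu_{2f}\leq1/2$. With $\eta=\mu_{2h}$, it also gives $\eta\leq\mu_{3h}\leq1-\eta$, so $\eta\leq1/2$. Let $P$ give $f$ to agent 1, and give $h$ to agent 2 with probability $2\eta$. Then
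\begin{equation}\label{eq:eta}
\nu_{1}=\tfrac12b+\tfrac12f,\qquad\nu_{2}=\tfrac12f+\eta h+(\tfrac12-\eta)a,\qquad\nu_{3}=(1-\eta)h+\eta a.
\end{equation}
Each agent weakly prefers this to $\mu$. So agent 1 receives $\frac12b+\frac12f$.

\medskip
\noindent\textit{Profile $\succ^{2}$.} Envy freeness gives $\mu_{2h}=\mu_{3h}\leq1/2$, and Lemma~\ref{lem:half} gives $\mu_{1b}\leq1/2$. Each agent weakly prefers (\ref{eq:eta}) with $\eta=1/2$ to $\mu$. So agent 2 receives $\frac12f+\frac12h$.

\medskip
\noindent\textit{Profile $\succ^{3}$.} Agents 2 and 3 have a common probability $\sigma$ of $\{f,h\}$. Let
\[
\lambda=\max\{\tfrac12,\ \mu_{2f},\ 2\sigma-1\}\in[\tfrac12,1],\qquad
P=\begin{pmatrix}2-2\lambda & 0 & 2\lambda-1\\ 2\lambda-1 & 1-\lambda & 1-\lambda\\ 0 & \lambda & 1-\lambda\end{pmatrix}.
\]
Then
\[
\nu_{1}=\tfrac12b+(1-\lambda)f+(\lambda-\tfrac12)a,\qquad
\nu_{2}=\lambda f+\tfrac{1-\lambda}{2}h+\tfrac{1-\lambda}{2}a,\qquad
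\nu_{3}=\tfrac{1+\lambda}{2}h+\tfrac{1-\lambda}{2}a.
\]
Agents 2 and 3 weakly prefer this to $\mu$, because $\lambda\geq\mu_{2f}$ and $(1+\lambda)/2\geq\sigma$. For agent 1, the capacities of $f$ and $h$ give $\mu_{1f}\leq1-\mu_{2f}$ and $\mu_{1f}\leq2-2\sigma$. Since $\mu_{1b}\leq1/2$,
\[
\mu_{1b}+\mu_{1f}\leq\min\{1,\ \tfrac32-\mu_{2f},\ \tfrac52-2\sigma\}=\tfrac32-\lambda=\nu_{1b}+\nu_{1f}.
\]
Hence $\mu=\nu(P)$. So agent 3 receives $h$ with probability at least $3/4$, and $a$ otherwise.

\medskip
\noindent\textit{Profile $\succ^{0}$.} Agent 1 can obtain $\frac12b+\frac12f$ by lying. Since $\mu_{1b}\leq1/2$, this weakly dominates his truthful lottery, so weak strategyproofness makes the two equal. Then $\mu_{2f}\leq1/2$. Agent 2 can obtain $\frac12f+\frac12h$ by lying, so by the same reasoning this is his truthful lottery. Then $\mu_{3h}\leq1/2$. But agent 3 can lie to receive his favorite with probability at least $3/4$, and his second choice otherwise. This strictly dominates his truthful lottery, contradicting weak strategyproofness.
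\end{proof}

\end{document}
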